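# The price of finite frequency and of lazy updates in near-continuous time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward Reinforcement Learning when interactions arrive at frequency $\varepsilon^{-1}$, in the model of Croissant, Abeille and Bouchard. In their regret bound, the term polynomial in $\varepsilon$ comes from approximate planning, and they suggest that policies might be revised periodically in wall-clock time. We show that the frequency of interactions and the frequency of revisions both have a statistical price.

For each large horizon $T$, we construct a finite class of one-dimensional systems satisfying their assumptions. On it, agents which revise a state feedback with period $\tau\le1$ have minimax expected regret of exact order $\log T+\sqrt{\varepsilon+\tau}\,T$. Variants show that minimax regret has no diffusive limit uniformly over classes, and give polynomial separations on a single compact class. These examples do not have small eluder dimension: they limit refinements of the known bound without contradicting it.

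We also prove two converses. For scalar Ornstein–Uhlenbeck systems of the kind we use, the square-root loss is the largest possible, up to logarithms. In any dimension, for a finite class $\Theta$ with bounded drift discrepancies and bounded losses, a loss bound of confidence $1-(|\Theta|T)^{-C}$ survives unit-period revisions in expectation, up to a factor $4$ and an additive $\mathcal O(\log(2|\Theta|))$.

## 1 Introduction

In a high-frequency system, each interaction moves the state very little and reveals very little about the dynamics. Under diffusive scaling, the information collected per unit of wall-clock time does not depend on the frequency. This suggests that learning is about equally hard at all frequencies, and that a policy need not be revised until a constant amount of information has arrived. We show that both conclusions are false, and measure by how much.

**Diffusive limits.** Croissant, Abeille and Bouchard [1] give an optimistic algorithm with regret $\tilde{\mathcal O}(\varepsilon^{\alpha}T+\sqrt{d_{\rm E}\log(\mathscr N)\,T})$ for each $\alpha<1/2$. Here $d_{\rm E}$ is an eluder dimension and $\mathscr N$ a covering number. The first term comes from replacing the planning problem by its diffusive limit [2], an approximation which is uniform over the models allowed by their assumptions.

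Logarithmic regret, uniformly in the frequency, has since been proved under structural conditions [3]. A $T^{2/3}$ lower bound for Poisson decision epochs follows from a reduction to Lipschitz bandits [4], and diffusive limits of bandit experiments are known for a fixed number of arms [5]. Our question is different: how does the minimax regret of one class change with the frequency?

**Lazy updates.** Optimistic algorithms can wait for their information to grow substantially before changing policy [6, 7, 1]. For unstructured bandits, a doubly logarithmic number of batches is enough [8, 9]. In structured bandits, a tree can make fully non-adaptive exploration exponentially worse than adaptive exploration [10]. In these bandit problems each sample has constant noise, so one update per unit of time is already full adaptivity. The periodic updates suggested in [1, §5] raise a question at a finer scale, where the data between two updates may carry vanishing information.

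**Weak queries.** The closest results come from query complexity. Gavinsky, Lee, Santha and Sanyal [11] use a task on $n$ bits which needs about $\sqrt n$ exact queries, but is solved by $n$ queries of bias about $n^{-1/2}$. Ben-David and Blais [12] charge each query its squared bias, and hide a value at all addresses sufficiently correlated with an unknown string. We borrow this device, and the dependence on $\varepsilon$ alone in our bounds is a control version of their phenomenon. Their weak queries can all be made in one non-adaptive round, so their examples put no price on laziness.

In this work, we construct a class on which weak queries are useful only if they are also adaptive. We determine its minimax regret, up to universal constants, jointly in the frequency, the update period and the number of updates. The main difficulty is that a lazy agent still reacts to the state through its feedback, and the state accumulates the observations. We handle this with a maximal inequality valid for every measurable feedback in dimension one. Two simulation theorems then delimit the phenomenon, one for scalar systems and one for bounded finite classes in any dimension.

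## 2 Setting

**State dynamics.** We use the model of [1], indexed by interactions. A Poisson process $(N_t)$ of intensity $\varepsilon^{-1}$, with $\varepsilon\in(0,1]$, counts the interactions. The state starts at $X_0=0\in\mathbb R^d$ and follows
$$X_{n+1}=X_n+\varepsilon\bar\mu_\theta(X_n,a_n)+\sqrt\varepsilon\,\bar\Sigma\xi_{n+1}.$$
The $\xi_n$ are independent standard Gaussian vectors, independent of the clock. The actions $a_n$ lie in a Borel subset $\mathbb A$ of a Euclidean space. Only $\theta\in\Theta$ is unknown.

**Agents.** Let $\mathcal F_n$ be generated by the clock, an independent random seed, and $X_0,\dots,X_n$. An agent chooses stopping times $0=n_1<n_2<\cdots$, which start its episodes. At $n_k$ it selects an $\mathcal F_{n_k}$-measurable feedback $\pi_k:\mathbb N\times\mathbb R^d\to\mathbb A$, and it plays
$$a_n=\pi_k(n,X_n),\qquad n_k\le n<n_{k+1}.$$
This includes the algorithm of [1], open-loop schedules and randomised feedbacks. Revealing the clock in advance only strengthens our lower bounds, and none of the agents we construct uses it.

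An agent has *period* $\tau>0$ if it obeys one of two conventions:

- every $n_k$ is a multiple of $\lceil\tau/\varepsilon\rceil$; or
- each wall-clock interval $[j\tau,(j+1)\tau)$ contains at most one update.

Our lower bounds cover both, and our constructions use the first. Period $0$ means no restriction.

**Regret.** Each interaction pays $\varepsilon\bar r(X_n,a_n)$, and $\rho^*_\theta$ is the optimal long-run reward per unit of time.

**Definition 2.1.** The regret and the minimax expected regret are
$$\mathcal R_T:=T\rho^*_\theta-\varepsilon\sum_{n=1}^{N_T}\bar r(X_n,a_n),\qquad \mathfrak R_T(\varepsilon,\tau,B):=\inf\ \sup_{\theta\in\Theta}\mathbb E_\theta[\mathcal R_T].$$
The infimum runs over agents of period $\tau$ with at most $B\in\mathbb N^*\cup\{\infty\}$ episodes. Omitted arguments mean $B=\infty$ and $\tau=0$.

### 2.1 Working Assumptions

All our examples are of the following form.

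**Definition 2.2.** A class is *scalar* if $d=1$, $\bar\Sigma=1$, and
$$\bar\mu_\theta(x,a)=-x+f_\theta(a),\qquad \bar r(x,a)=\arctan x,$$
where $\Theta$ and $\mathbb A$ are compact and $(\theta,a)\mapsto f_\theta(a)\in[-2,2]$ is continuous.

Every scalar class satisfies Assumptions 1 and 2 of [1], with $L_0=6$, Lyapunov function $|\cdot|$ and contraction rate $1$. Planning is trivial, since a constant action maximising $f_\theta$ is optimal at every frequency. Observing the state is equivalent to observing
$$Y_{n+1}:=X_{n+1}-(1-\varepsilon)X_n=\varepsilon f_\theta(a_n)+\sqrt\varepsilon\,\xi_{n+1}.$$
We write $\Delta_\theta(a):=\max f_\theta-f_\theta(a)$ for the gap and $G_N:=\varepsilon\sum_{n<N}\Delta_\theta(a_n)$ for the cumulative gap.

The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. The universal constant $H_0$ is taken sufficiently large.

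## 3 Main results

**The class.** Fix parameters
$$H_0\le H\le T\le S,\qquad 32\log H\le\lambda\le H,\tag{1}$$
and set
$$\gamma:=\sqrt{H/T},\qquad h:=\gamma S,\qquad m:=\lceil h^2/\lambda\rceil.$$
Since $h\ge H\ge\lambda$, we have $h\le m\le 2h^2/\lambda$. On a first reading, take $H=T=S$ and $\lambda=32\log T$.

The actions are the vertices of a binary tree of depth $m$. The *probes* are the words $v$ over $\{\pm1\}$ of length less than $m$, and the *leaves* are the words $z$ of length $m$. A parameter $\theta$ gives a label $\theta_v\in\{\pm1\}$ to each probe.

Put $\chi_z(v):=z_{j+1}$ if $v=(z_1,\dots,z_j)$ with $0\le j<m$, and $\chi_z(a):=0$ for all other actions. A leaf is *good* for $\theta$ if its *score* $\sum_v\chi_z(v)\theta_v$ is at least $h$. Define
$$f_\theta(v):=\gamma\theta_v,\qquad f_\theta(z):=2\gamma\,\mathbf 1\{z\text{ is good for }\theta\}.$$
The leaf obtained by following the labels has score $m$, so good leaves exist. All other actions have gap in $[\gamma,3\gamma]$. The *full class* contains every labelling.

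> **Algorithm 1: Weak descent**
>
> **Input:** depth $q\le m$, holding length $\ell$.
>
> 1. For $j=1,\dots,q$, play the probe $(z_1,\dots,z_{j-1})$ for $\ell$ interactions, and let $z_j$ be the sign of the sum of the resulting $Y$'s.
> 2. Draw $z_{q+1},\dots,z_m$ independently and uniformly.
> 3. Play the leaf $z$ for ever.

**Theorem 3.1.** *Under (1), the full class satisfies, for all $\varepsilon\in(0,1]$, $\tau\ge0$ and $B\in\mathbb N^*\cup\{\infty\}$,*
$$\mathfrak R_T(\varepsilon,\tau,B)\asymp\gamma L^*,\qquad L^*:=\min\Big\{T,\ \frac{\lambda}{\gamma^2}+S\sqrt{\varepsilon+\tau}+\frac{S^2}{B}\Big\}.$$
*The upper bound is attained by Algorithm 1 or by a constant action. This agent also has $G_{\lfloor T/\varepsilon\rfloor}\le C\gamma L^*$ with probability at least $1-e^{-\lambda}$.*

*For each $\varepsilon_0\in(0,1]$, there is a subclass with $\log|\Theta|\le C(H+\log(S/\varepsilon_0))$ on which the same statements hold for all $\varepsilon\in[\varepsilon_0,1]$.*

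Three choices of parameters describe how far the results of [1] can be refined.

**Corollary 3.2.** *Let $T\ge H_0$. Each of the following holds on some finite scalar class.*

*(i) For all $\varepsilon\in(0,1]$, $\tau\in[0,1]$ and $B\ge T$,*
$$\mathfrak R_T(\varepsilon,\tau,B)\asymp\log T+\sqrt{\varepsilon+\tau}\;T+T^2/B.$$

*(ii) For a prescribed $\varepsilon\in(0,1]$, we have $\mathfrak R_T(\varepsilon)\ge cT$, while $\mathfrak R_T(\varepsilon')\le C\log T$ for all $\varepsilon'\le\varepsilon T^{-2}$.*

*(iii) For a prescribed $H\in[H_0\vee\log T,\,T]$ and $\varepsilon=H^{-2}$, we have $\log|\Theta|\le CH$ and*
$$\mathfrak R_T(\varepsilon,1)\asymp\sqrt{HT},\qquad \mathfrak R_T(\varepsilon)\asymp\sqrt{T/H}\,\log H.$$

*Proof.* Take $\lambda=32\log H$. Use $H=S=T$ for (i), $H=T$ and $S=T/\sqrt\varepsilon$ for (ii), and $S=T$ and $\varepsilon_0=\varepsilon$ for (iii). ∎

In (i), a term $\varepsilon^{1/2}T$ is unavoidable although planning is exact. At $\varepsilon=T^{-2}$, Algorithm 1 explores for only $\mathcal O(\log T)$ units of time. Matching its regret nevertheless takes order $T^2/\log T$ updates, and one update per unit of time gives linear regret.

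By (ii), the uniform planning approximation of [1, Prop. 4.6] has no analogue for learning. No inequality
$$\mathfrak R_T(\varepsilon)\le\eta(\varepsilon)T+C\limsup_{\varepsilon'\downarrow0}\mathfrak R_T(\varepsilon')+o(T),\qquad\eta(\varepsilon)\to0,$$
can hold uniformly over scalar classes. Part (iii) places the phenomenon in the $\sqrt T$ regime. There, periodic agents pay at least order $\sqrt{T\log|\Theta|}$, and unrestricted agents gain a factor of order $H/\log H$.

A separation also holds on a class which does not depend on the horizon.

**Corollary 3.3.** *For each $\beta\in(0,1/2)$, there are a scalar class and constants $c_\beta,C_\beta>0$ such that, for all $T\ge C_\beta$,*
$$\mathfrak R_T(\varepsilon,\tau)\ge c_\beta\sqrt{\varepsilon+\tau}\;T^{1-\beta}\qquad\text{for }\varepsilon\in(0,1],\ \tau\in[0,1],$$
$$\mathfrak R_T(\varepsilon)\le C_\beta\sqrt T\log^2T\qquad\text{for }\varepsilon\le T^{-1/\beta}.$$

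On this class, regret $\tilde{\mathcal O}(\sqrt T)$ is attainable in near-continuous time. It is attainable at no fixed frequency, and with no fixed positive update period.

**Converses.** No scalar class is more sensitive to frequency than that of Corollary 3.2(i), up to logarithms.

**Theorem 3.4.** *For every scalar class, $T\ge100$, $0<\varepsilon'\le\varepsilon\le1$ and $\tau\in[0,1]$,*
$$\mathfrak R_T(\varepsilon,\tau)\le C\log^{3/2}\Big(\frac T{\varepsilon'}\Big)\sqrt{\frac{\varepsilon+\tau}{\varepsilon'}}\;\big(4+\mathfrak R_T(\varepsilon')\big).$$

The second converse gives a condition under which periodic updates are harmless, whatever the original algorithm.

**Theorem 3.5.** *Let $d\ge1$, let $\Theta$ be finite and $\bar\Sigma$ invertible. Suppose that the drifts are measurable, with $\|\bar\Sigma^{-1}(\bar\mu_\theta-\bar\mu_{\theta'})\|\le b$ everywhere for all $\theta,\theta'$. Given measurable losses $\Delta_\theta:\mathbb R^d\times\mathbb A\to[0,b]$ and $T\ge2$, put $N=\lfloor T/\varepsilon\rfloor$ and $G_N=\varepsilon\sum_{n<N}\Delta_\theta(X_n,a_n)$.*

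*There is $C_b$, depending only on $b$, with the following property. If $R\ge0$ and some agent satisfies*
$$\max_\theta\mathbb P_\theta(G_N>R)\le(|\Theta|T)^{-C_b},\tag{2}$$
*then some agent of period $1$ satisfies*
$$\max_\theta\mathbb E_\theta[G_N]\le4R+C_b\log(2|\Theta|).$$
*For $b=4$, this becomes false if $C_b$ in (2) is replaced by a sufficiently small positive constant.*

Least-squares confidence radii, such as those of [1], already pay for a union bound over the class. Theorem 3.5 therefore supports periodic updates for analyses of that kind. Theorem 3.1 shows that they can fail for agents aiming at the minimax regret of the class.

## 4 Ideas of the Proof

### 4.1 Stability

Contraction lets us compare the state with the optimally controlled state driven by the same noise. This reduces regret to the cumulative gap, as shown in Appendix B.

**Proposition 4.1.** *In a scalar class, every agent satisfies $-3\le\mathbb E_\theta\mathcal R_T\le\mathbb E_\theta G_{N_T}+3$. Moreover, for $N\ge1$ and $u\ge0$,*
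$$\big(1+(u+6)^2\big)\big(\mathbb E_\theta\mathcal R_T+3\big)\ge\mathbb E_\theta\big[G_N\mathbf 1_{\{N_T\ge N\}}\big]-\big(1+2\varepsilon Ne^{-u^2/2}\big)\max_a\Delta_\theta(a).$$

### 4.2 Feedback within an episode

Over $\ell\le m$ interactions, an unrestricted agent can follow the signs of its observations down the tree. It then finds a leaf for which $\sum_i\chi_z(a_i)Y_{i+1}$ is of order $\ell\sqrt\varepsilon$. A fixed feedback achieves only order $\sqrt{\ell\varepsilon}$, even if the leaf is chosen in hindsight.

**Proposition 4.2.** *Suppose $\ell=1$ or $\varepsilon\ell\le1/2$. Run the scalar dynamics with $|f|\le1$, from any initial state and under any measurable feedback $a_i=\pi(i,X_i)$. Then, whatever the depth $m$,*
$$\mathbb E\Big[\max_{j\le\ell}\max_z\Big|\sum_{i<j}\chi_z(a_i)Y_{i+1}\Big|\Big]\le C\sqrt{\varepsilon\ell}.$$

The proof, in Appendix C, writes each $\chi_z$ as a combination of three thresholds. Thresholds are hard for fully adaptive sequences and easy for smoothed ones, as is known in online learning [14, 15]. Here the one-step smoothing degenerates as $\varepsilon\downarrow0$, so we use a two-point estimate on occupation times instead.

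### 4.3 Learning

Summing Proposition 4.2 over episodes bounds the posterior mean score of every leaf. After time $L$ and $\bar B$ episodes, it is at most of order $\gamma\sqrt{L(\bar B+L)}$. Good leaves remain hidden until this reaches order $h=\gamma S$. Appendix D makes this precise.

**Proposition 4.3.** *There is a universal $c_1>0$ such that the following holds for the full class, and for the subclass of Lemma D.1 when $\varepsilon\ge\varepsilon_0$. Consider an agent of period $\tau$ with at most $B$ episodes. Let $N\ge1$, $L:=\varepsilon N\le T$ and $\bar B:=\min\{B,N,1+L/\tau\}$. If*
$$L\le\frac{\lambda}{32\gamma^2}\qquad\text{or}\qquad L(\bar B+L)\le c_1S^2,$$
*then $\mathbb P_\theta(G_N\ge\gamma L/2)\ge3/4$ for some $\theta\in\Theta$.*

### 4.4 Regret bounds

We outline the remaining steps, which are carried out in Appendices E and F.

The lower bound of Theorem 3.1 follows from Propositions 4.1 and 4.3, with $L$ a small multiple of $L^*$. For the upper bound, holding a probe for time $w$ adds order $\gamma\sqrt w$ to the expected score. Reaching $h$ thus takes order $S/\sqrt w$ episodes and $S\sqrt w$ units of time.

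For Theorem 3.4, a slow agent simulates a fast one and consults the real system for only a small random fraction of the queries. For Theorem 3.5, the periodic agent simulates the original agent on an estimated model. It plays the Markov projection of this simulation, then conditions the simulated path to end at the real state.

## 5 Conclusion

The information rate alone does not determine the difficulty of learning in near-continuous time. On the classes built here, minimax regret depends on the square root of the time between interactions and of the time between revisions. Three limitations remain.

**Eluder dimension.** In our full class, exponentially many labels vary freely. We do not claim that an $\varepsilon^{1/2}T$ term is necessary when eluder dimension and entropy are held fixed. The sharp price of frequency under such constraints is open.

**State-dependent uncertainty.** Theorem 3.4 uses the fact that $f_\theta(a)$ can be measured from any state. We do not know whether the square-root law holds for general drifts.

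**Computation.** The agent of Theorem 3.5 uses time-dependent randomised feedbacks and exact conditional sampling. We make no claim about its running time.

## References

[1] L. Croissant, M. Abeille, B. Bouchard. Reinforcement Learning in near-continuous time for continuous state-action spaces. arXiv:2309.02815, 2023.

[2] M. Abeille, B. Bouchard, L. Croissant. Diffusive limit approximation of pure jump optimal ergodic control problems. arXiv:2209.15284, 2022.

[3] J. Blanchet, L. Hao, R. Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.

[4] K. Guo, V. Iverson, S. Wijetunga, W. Chang. Provably efficient reinforcement learning in continuous-time episodic MDPs with Poisson decision epochs. arXiv:2609.23127, 2026.

[5] X. Kuang, S. Wager. Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 2024.

[6] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

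[7] H. Zhao, J. He, Q. Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. arXiv:2311.15238, 2023.

[8] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

[9] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

[10] S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597, 2024.

[11] D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max conflict complexity. arXiv:1811.10752, 2018.

[12] S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. arXiv:2002.10809, 2020.

[13] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *SIAM Journal on Computing*, 2013.

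[14] A. Rakhlin, K. Sridharan, A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. *NeurIPS*, 2011.

[15] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[16] C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.

[17] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

[18] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[19] C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

# Appendices

## A Preliminaries

### A.1 Organisation of Appendices

Appendices B, C and D prove Propositions 4.1, 4.2 and 4.3. Appendix E proves Theorem 3.1 and Corollary 3.3, and Appendix F proves the converses.

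In all lower bound arguments, $\mathbb A$ may contain additional *idle* actions, at which every $f_\theta$ and every $\chi_z$ vanishes.

### A.2 Standard facts

Fix an agent, a number of steps $N$ and two drifts $u,v$ with bounded difference. Let $P_s$ be the law of these steps under the drift $v+s(u-v)$, and set
$$D:=\varepsilon\sum_{n<N}\|\bar\Sigma^{-1}(u-v)(X_n,a_n)\|^2.$$
Multiplying Gaussian transition densities gives
$$E_0\Big[\Big(\frac{dP_1}{dP_0}\Big)^s\Big]=E_s\big[e^{s(s-1)D/2}\big],\qquad \mathrm{KL}(P_s\|P_{s'})=\frac{(s-s')^2}{2}E_s[D].\tag{3}$$
These identities also hold when $N$ is a bounded stopping time.

By Hoeffding's inequality, a sum of $m$ independent signs deviates from its mean by at least $t$, in a given direction, with probability at most $e^{-t^2/(2m)}$. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

A halfspace of $\{\pm1\}^k$ is determined by its $k+1$ Fourier coefficients of degree at most one [19]. Each takes at most $2^k+1$ values, so there are at most $2^{(k+1)^2}$ halfspaces.

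## B State Process Stability

*Proof of Proposition 4.1.* Let $X^*$ be driven by the same noise as $X$, under a constant action maximising $f_\theta$. The difference $D_n:=X_n^*-X_n$ satisfies $D_0=0$ and $D_{n+1}=(1-\varepsilon)D_n+\varepsilon\Delta_\theta(a_n)$. Hence
$$0\le D_n\le\max_a\Delta_\theta(a)\le4,\qquad \varepsilon\sum_{n=1}^ND_n=G_N-(1-\varepsilon)D_N.\tag{4}$$
Since $\arctan$ is increasing, the constant action is optimal. Thus $\rho^*_\theta$ is the mean of $\arctan$ under the stationary law $\mathcal N(\max f_\theta,(2-\varepsilon)^{-1})$.

Coupling $X^*$ with a stationary copy gives $|\mathbb E\arctan X_n^*-\rho^*_\theta|\le3(1-\varepsilon)^n$. The chain $X^*$ is independent of the clock and $\mathbb E[\varepsilon N_T]=T$, so
$$\Big|\mathbb E_\theta\mathcal R_T-\mathbb E_\theta\Big[\varepsilon\sum_{n=1}^{N_T}(\arctan X_n^*-\arctan X_n)\Big]\Big|\le3.$$
Each summand lies in $[0,D_n]$, and (4) gives the first claim.

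Each summand is also at least
$$\frac{D_n-\mathbf 1_{\{|X_n^*|>2+u\}}\max_a\Delta_\theta(a)}{1+(u+6)^2}.$$
The variable $X_n^*$ is Gaussian, with mean in $[-2,2]$ and variance at most $1$, so $\mathbb P(|X_n^*|>2+u)\le2e^{-u^2/2}$. Keep the first $N$ summands on $\{N_T\ge N\}$ and apply (4). ∎

## C A Maximal Inequality for State Feedback

*Proof of Proposition 4.2.*

**Step 1: reductions.** By (3), the likelihood ratio with respect to the system with $f\equiv0$ has second moment at most $e^{\varepsilon\ell}\le e$. By Cauchy–Schwarz, it suffices to prove for $f\equiv0$ that
$$\Big\|\max_{j\le\ell}\max_z\Big|\sum_{i<j}\chi_z(a_i)\xi_{i+1}\Big|\Big\|_2\le C\sqrt\ell.$$
The term $i=0$ contributes at most $|\xi_1|$. We discard it and assume $\ell\ge2$.

Number the leaves lexicographically. For a probe $a$, the map $z\mapsto\chi_z(a)$ equals $-1$ on an interval $[g_1(a),g_2(a))$, equals $1$ on $[g_2(a),g_3(a))$, and vanishes elsewhere. Setting $g_1=g_2=g_3=1$ on the other actions, we have
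$$\chi_z(a)=-\mathbf 1_{\{g_1(a)\le z\}}+2\cdot\mathbf 1_{\{g_2(a)\le z\}}-\mathbf 1_{\{g_3(a)\le z\}}.$$

The state $X_i$ is a deterministic function of $i$ and
$$Z_i:=\ell^{-1/2}\sum_{k=1}^i(1-\varepsilon)^{-k}\xi_k.$$
For a Borel set $D\subset\{1,\dots,\ell-1\}\times\mathbb R$, define
$$A_D:=\sum_{1\le i<\ell}\mathbf 1_D(i,Z_i),\qquad M_D:=\max_{j\le\ell}\Big|\sum_{1\le i<j}\mathbf 1_D(i,Z_i)\xi_{i+1}\Big|.$$
It remains to show that $\|\max_zM_{D^z}\|_2\le C\sqrt\ell$ for every finite increasing family of deterministic sets $(D^z)$.

**Step 2: occupation times.** Since $\varepsilon\ell\le1/2$, we have $(1-\varepsilon)^{-k}\in[1,2]$ for $k\le\ell$. For $0\le i<j\le\ell$, the increment $Z_j-Z_i$ is therefore centred Gaussian, independent of $Z_i$, with variance in $[(j-i)/\ell,4]$. Its density is at most $\sqrt{\ell/(j-i)}\,e^{-y^2/8}$.

Using $x^2+(y-x)^2\ge(x^2+y^2)/3$, the density of $(Z_i,Z_j)$ for $1\le i<j$ is at most
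$$\frac{\ell}{\sqrt{i(j-i)}}\,e^{-(x^2+y^2)/24}.$$
Let $\nu:=\mathcal N(0,12)$, and let $D_i$ denote the sections of $D$. Define an atomless probability measure by
$$\omega(D):=\frac{\sum_{1\le i<\ell}i^{-1/2}\nu(D_i)}{\sum_{1\le i<\ell}i^{-1/2}}.$$
Then $\sum_ii^{-1/2}\nu(D_i)\le2\sqrt\ell\,\omega(D)$ and $\sum_i\nu(D_i)\le2\ell\,\omega(D)$. In particular, $\mathbb EA_D\le C\ell\,\omega(D)$.

For numbers $w_k\in[0,1]$, comparison with the integral of $t^{-1/2}$ gives $\sum_{k\ge1}w_kk^{-1/2}\le2(\sum_kw_k)^{1/2}$. Consequently,
$$\mathbb E[A_D(A_D-1)]\le C\ell\sum_i\frac{\nu(D_i)}{\sqrt i}\sum_{j>i}\frac{\nu(D_j)}{\sqrt{j-i}}\le C\ell^2\omega(D)^{3/2}.\tag{5}$$

View the $\xi_i$ as unit increments of a Brownian motion. The sum in $M_D$ is then a stochastic integral with total quadratic variation $A_D$. The Burkholder–Davis–Gundy inequality yields
$$\mathbb EM_D^4\le C\,\mathbb EA_D^2\le C\big(\ell^2\omega(D)^{3/2}+\ell\,\omega(D)\big).\tag{6}$$

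**Step 3: chaining.** As $\omega$ is atomless, we can map the successive differences of the $D^z$ onto consecutive intervals. This gives a Borel map $\phi$ into $[0,1)$, uniform under $\omega$, such that $D^z=\{\phi<\omega(D^z)\}$ up to null sets. Null sets are almost surely not visited.

Call the preimages under $\phi$ of the dyadic intervals of length $2^{-k}$ the cells of level $k$, and let $K:=\lceil4\log_2\ell\rceil$. Each $D^z$ is a disjoint union of at most one cell of each level $0,\dots,K$ and a subset of one cell of level $K$.

Bound the maximum of $M_D^4$ over a level by its sum and apply (6). The full cells contribute, in $L^4$, at most
$$C\sum_{k=0}^K\big(\ell^22^{-k/2}+\ell\big)^{1/4}\le C\sqrt\ell+C(K+1)\ell^{1/4}\le C\sqrt\ell.$$

The remaining subset contributes at most $(A^*\sum_{i\le\ell}\xi_i^2)^{1/2}$, where $A^*$ is the largest $A_D$ over cells of level $K$. By (5),
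$$\mathbb E(A^*)^2\le1+2\,\mathbb E[A^*(A^*-1)]\le1+C\ell^22^{-K/2}\le C.$$
Cauchy–Schwarz gives $\mathbb E[A^*\sum_{i\le\ell}\xi_i^2]\le C\ell$, which completes the proof. ∎

## D Finding a Good Leaf

### D.1 A small representative subclass

Let $\mathbb U$ denote the uniform average over all labellings. Let $\mathrm{Av}$ denote the average over $\Theta$, counting repetitions.

**Lemma D.1.** *Let $k:=\lceil T/\varepsilon_0\rceil$. There is a list $\Theta$ of labellings, with $\log|\Theta|\le C(H+\log(S/\varepsilon_0))$, such that*
$$\mathrm{Av}(\mathbf 1_F)\le\mathbb U(\mathbf 1_F)+e^{-3H}\tag{7}$$
*for every set $F=\{\theta:\langle\theta,s\rangle>t,\ z\text{ is good for }\theta\}$, where $z$ is a leaf, $t\in\mathbb R$, and $s$ has at most $k$ non-zero entries.*

*Proof.* Choosing the leaf, the support and the halfspace shows that there are at most $2^m2^{mk}2^{(k+1)^2}\le e^J$ such sets, with $J:=(m+1)(k+1)^2$. Draw $\lceil e^{6H}J\rceil$ independent uniform labellings. By Hoeffding's inequality, each set violates (7) with probability at most $e^{-2J}$. A union bound gives existence, and $m\le S^2+1$ gives the size. ∎

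The full class satisfies (7) for every set, so the next proof treats both cases together.

### D.2 Proof of Proposition 4.3

Let $\mathbb P_0$ be the law under $f\equiv0$. It suffices to show that, with average probability at least $3/4$, at most half of the first $N$ actions are good leaves.

**Case $L\le\lambda/(32\gamma^2)$.** By Hoeffding's inequality and (7), a fixed leaf is good for a fraction at most $e^{-\lambda/4}+e^{-3H}\le2e^{-\lambda/4}$ of $\Theta$. Let $F_\theta$ be the event that more than half of the first $N$ actions are good for $\theta$. Markov's inequality gives $\mathrm{Av}\,\mathbb P_0(F_\theta)\le4e^{-\lambda/4}$. By (3) and Cauchy–Schwarz,
$$\mathrm{Av}\,\mathbb P_\theta(F_\theta)\le2e^{2\gamma^2L-\lambda/8}\le2e^{-\lambda/16}\le1/4.$$

**Case $L(\bar B+L)\le c_1S^2$.** Let $\mathbb Q_\theta$ be the law of the system in which probes keep their values and all leaves have value $0$. Define
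$$s_n(v):=\gamma\sum_{i<n}\mathbf 1_{\{a_i=v\}}Y_{i+1},\qquad U_n:=\max_z\sum_v\chi_z(v)s_n(v),\qquad V_n:=\sum_v\log\cosh s_n(v).$$
Let $\sigma:=N\wedge\inf\{n:U_n+V_n>h/2\}$. These are functions of the history which do not involve $\theta$.

*Step 1: $\mathbb Q_\theta(\sigma<N)\le1/8$ for every $\theta$.* Under either convention for the period, the expected number of episodes started before interaction $N$ is at most $\bar B$. Set $w:=L/(\bar B+2L)\le1/2$.

If $w<\varepsilon$, divide the first $N$ interactions into blocks of length $\ell=1$. Otherwise let $\ell:=\lfloor w/\varepsilon\rfloor$, and cut at every update and every multiple of $\ell$. In the latter case, the expected number of blocks is at most $\bar B+2L/w\le3L/w$. In both cases, the expected number of blocks times $\sqrt{\varepsilon\ell}$ is at most $3L/\sqrt w$.

Each block starts at a stopping time. Its path is an initial segment of the path obtained by keeping the current feedback for $\ell$ steps. Applying Proposition 4.2 conditionally at the start of each block gives
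$$\mathbb E_{\mathbb Q_\theta}\max_{n\le N}U_n\le C\gamma\sqrt{L(\bar B+2L)}\le C\sqrt{c_1}\,h.$$

Next, $\log\cosh(s+y)\le\log\cosh s+y\tanh s+y^2/2$. Hence $V_n+2\gamma^2\varepsilon(N-n)$ is a non-negative $\mathbb Q_\theta$-supermartingale for $n\le N$, and
$$\mathbb Q_\theta\Big(\max_{n\le N}V_n>h/4\Big)\le\frac{8\gamma^2L}{h}\le8\sqrt{c_1}.$$
Together with Markov's inequality for $\max_nU_n\ge0$, this proves Step 1 when $c_1$ is small enough.

*Step 2: good leaves are rarely played before $\sigma$.* On $\mathcal F_n$, the likelihood ratio $\Lambda_n^\theta:=d\mathbb Q_\theta/d\mathbb P_0$ equals $e^{\langle\theta,s_n\rangle}$ times a factor independent of $\theta$. Tilting $\mathbb U$ by $\Lambda_n^\theta$ therefore makes the labels independent, with means $\tanh s_n(v)$.

We have $|s-\tanh s|\le\log\cosh s$, because $\tanh^2\le\tanh$ on $[0,\infty)$. On $\{n<\sigma\}$, every leaf thus has tilted mean score at most $U_n+V_n\le h/2$. Hoeffding's inequality gives, on this event and for every leaf $z$,
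$$\mathbb U\big(\Lambda_n^\theta\mathbf 1_{\{z\text{ good}\}}\big)\le e^{-h^2/(8m)}\,\mathbb U(\Lambda_n^\theta)\le H^{-2}\,\mathbb U(\Lambda_n^\theta).$$

The vector $s_n$ has at most $N$ non-zero entries. Integrating (7) over the level sets of $\Lambda_n^\theta$, up to level $e^{2H}$, yields
$$\mathrm{Av}\big(\Lambda_n^\theta\mathbf 1_{\{z\text{ good}\}}\big)\le H^{-2}\,\mathbb U(\Lambda_n^\theta)+e^{-H}+\mathrm{Av}\big((\Lambda_n^\theta-e^{2H})^+\big).$$
By (3), $\mathbb E_0(\Lambda_n^\theta)^2\le e^{\gamma^2L}\le e^H$, so the last term has $\mathbb P_0$-mean at most $e^{-H}$. Take $z=a_n$ when $a_n$ is a leaf, and integrate under $\mathbb P_0$:
$$\mathrm{Av}\,\mathbb Q_\theta(n<\sigma,\ a_n\text{ is good for }\theta)\le H^{-2}+2e^{-H}\le3H^{-2}.$$
Therefore $J_\theta:=\varepsilon\sum_{n<\sigma}\mathbf 1\{a_n\text{ is good for }\theta\}$ satisfies $\mathrm{Av}\,\mathbb E_{\mathbb Q_\theta}J_\theta\le3LH^{-2}$.

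*Step 3: restoring the leaves.* On $\mathcal F_\sigma$, (3) gives $\mathrm{KL}(\mathbb Q_\theta\|\mathbb P_\theta)=2\gamma^2\,\mathbb E_{\mathbb Q_\theta}J_\theta$, whose average is at most $6/H$. By the inequalities of Markov, Pinsker and Jensen,
$$\mathrm{Av}\,\mathbb P_\theta\big(\sigma=N,\ J_\theta\le L/2\big)\ge\frac78-\frac6{H^2}-\sqrt{\frac3H}\ge\frac34.$$
On this event, at most half of the first $N$ actions are good. ∎

## E Regret Analysis

### E.1 The lower bound of Theorem 3.1

Let $c_2\le1/128$ be a small universal constant. Put $N:=\lfloor c_2L^*/\varepsilon\rfloor$ and $L:=\varepsilon N$. Since $L^*\ge\lambda/\gamma^2\ge32\log H_0$, choosing $H_0$ large ensures $c_2L^*/2\le L\le c_2T$.

The number $L$ is at most $4c_2$ times one of
$$\lambda/\gamma^2,\qquad S\sqrt\varepsilon,\qquad S\sqrt\tau,\qquad S^2/B.$$
In the first case, the first condition of Proposition 4.3 holds. In the other three cases, respectively,
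$$L\bar B\le\frac{L^2}\varepsilon\le16c_2^2S^2,\qquad L\bar B\le L+\frac{L^2}\tau\le(c_2+16c_2^2)S^2,\qquad L\bar B\le4c_2S^2.$$
As $L^2\le c_2^2S^2$, the second condition then holds for $c_2$ small. Thus some $\theta$ satisfies $\mathbb P_\theta(G_N\ge\gamma L/2)\ge3/4$. In particular,
$$\max_\theta\mathbb E_\theta G_{\lfloor T/\varepsilon\rfloor}\ge c\gamma L^*.\tag{8}$$

Let $T'\ge T$. Since $L\le T/2$, Chebyshev's inequality gives $\mathbb P(N_{T'}<N)\le4/T\le1/4$. Proposition 4.1 with $u=4$ yields
$$101\,(\mathbb E_\theta\mathcal R_{T'}+3)\ge\frac{\gamma L}4-3\gamma(1+2Le^{-8})\ge\frac{\gamma L}5-3.$$
Finally, $\gamma L\ge c_2\lambda/2$ is large when $H_0$ is. Hence $\mathbb E_\theta\mathcal R_{T'}\ge c\gamma L^*$ at every horizon $T'\ge T$. ∎

### E.2 The upper bound of Theorem 3.1

If $L^*\ge T/15$, any constant action suffices, because gaps are at most $3\gamma$ and $\gamma T\ge1$.

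Otherwise $\varepsilon+\tau\le(L^*/S)^2\le1/225$. We can therefore choose a multiple $\ell$ of $\max\{1,\lceil\tau/\varepsilon\rceil\}$ such that
$$100(L^*/S)^2\le w:=\varepsilon\ell\le101(L^*/S)^2<1.$$
Set $q:=\lceil8S/\sqrt w\rceil$. Then
$$q+1\le\frac{10S}{\sqrt w}\le\frac{S^2}{L^*}\le\min\{B,m\},\qquad qw\le9S\sqrt w\le91L^*.$$
So Algorithm 1 is well defined, has period $\tau$, and uses at most $B$ episodes.

Fix any $\theta$. The $m$ terms in the score of the final leaf are independent signs, since the conditional law of each does not depend on the past. With $\Phi$ the standard normal distribution function, the first $q$ have mean $2\Phi(\gamma\sqrt w)-1\ge\gamma\sqrt w/2$. The others have mean $0$. The mean score is thus at least $4h$, and the leaf fails to be good with probability at most $e^{-9h^2/(2m)}\le e^{-\lambda}$.

When the leaf is good, $G_n\le273\gamma L^*$ for all $n$. The algorithm ignores the clock, so Proposition 4.1 gives
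$$\mathbb E_\theta\mathcal R_T\le273\gamma L^*+3\gamma Te^{-\lambda}+3\le C\gamma L^*.$$
Here we used $Te^{-\lambda}\le T/H=\gamma^{-2}\le L^*$ and $\gamma L^*\ge1$. ∎

### E.3 Proof of Corollary 3.3

For $j\ge j_0$, let $(\Theta_j,\mathbb A_j)$ be the full class with
$$T_j=S_j=2^{j/\beta},\qquad H_j=T_j^{1-2\beta},\qquad\lambda_j=32\log H_j,$$
so that $\gamma_j=2^{-j}$. Choose $j_0$ so that $H_j\ge H_0$ and $\lambda_j<H_j/30$ for $j\ge j_0$.

Identify $\Theta_j$ and $\mathbb A_j$ with finite subsets of $(2^{-j-1},2^{-j}]$. Let $\Theta$ and $\mathbb A$ be the respective unions with $0$ added, and put $f_\theta(a)=0$ outside $\bigcup_j\Theta_j\times\mathbb A_j$. Both sets are compact, their non-zero points are isolated, and $|f_\theta(a)|\le4\min\{\theta,a\}$. This is therefore a scalar class.

**Lower bound.** Choose $j$ with $T_j\le T<T_{j+1}$. Under $\Theta_j$, actions outside $\mathbb A_j$ are idle. Appendix E.1, applied at the horizon $T\ge T_j$, gives regret at least $c\,T_j^{1-\beta}\min\{1,\sqrt{\varepsilon+\tau}\}$. This proves the claim, since $T_j\ge2^{-1/\beta}T$.

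**Upper bound.** A *$j$-test* of an action holds it for $\lceil32\gamma_j^{-2}\varepsilon^{-1}\log T\rceil$ interactions. It estimates the value of $f_\theta$ there with error less than $\gamma_j/2$, except with probability $2T^{-4}$.

For $j=j_0,j_0+1,\dots$, the agent $j$-tests the root of tree $j$, until an estimate exceeds $\gamma_j/2$ in absolute value. If it first reaches an index with $\gamma_j\le T^{-1/2}$, it plays arbitrarily. Otherwise it runs the descent of Appendix E.2 on the selected tree $\lceil\log T\rceil$ times. It $j$-tests each resulting leaf and keeps the best for ever.

If $\theta=0$, or $\theta\in\Theta_j$ with $\gamma_j\le T^{-1/2}$, any agent has regret at most $3\sqrt T+3$. Otherwise $T_j\le T^{1/(2\beta)}$, so $S_j\sqrt\varepsilon\le1$ and
$$L_j^*\le\lambda_j\gamma_j^{-2}+1<T_j/15.$$
With probability at least $1-C/T$, all tests are accurate and some descent succeeds. The agent then commits to a good leaf after at most $C_\beta\gamma_j^{-2}\varepsilon^{-1}\log^2T$ interactions, each of gap at most $3\gamma_j$. Proposition 4.1 bounds its regret by $C_\beta\gamma_j^{-1}\log^2T\le C_\beta\sqrt T\log^2T$. ∎

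## F Simulating a Fast Agent

### F.1 Proof of Theorem 3.4

The sampling step below is a Gaussian version of the one in [11], which is itself related to [13].

Put $R:=4+\mathfrak R_T(\varepsilon')\ge1$ and $N:=\lfloor T/(2\varepsilon')\rfloor$. Take an agent at frequency $1/\varepsilon'$ whose regret is within $1$ of minimax. For its clock, $\mathbb P(N_T\ge N)\ge1/2$. Proposition 4.1 with $u=\sqrt{2\log T}$ gives
$$\mathbb E_\theta[G_N\mid N_T\ge N]\le CR\log T\qquad\text{for all }\theta.$$
Supply this agent with an artificial clock conditioned on $\{N_T\ge N\}$. It becomes a procedure which makes $N$ queries, receives normalised answers of law $\mathcal N(\sqrt{\varepsilon'}f_\theta(a),1)$, and has $\mathbb E_\theta G_N\le CR\log T$.

**Answering one query.** Set
$$w:=\varepsilon\max\{1,\lceil\tau/\varepsilon\rceil\}\in[\varepsilon',\varepsilon+\tau],\qquad\kappa:=\sqrt{\varepsilon'/w}.$$
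Holding $a$ in the real system for a block of $w/\varepsilon$ interactions produces $\zeta\sim\mathcal N(\sqrt wf_\theta(a),1)$, whose mean lies in $[-3,3]$. A draw from $\mathcal N(\kappa\zeta,1-\kappa^2)$ has exactly the law of the required answer.

Clip $\zeta$ to $[-b,b]$, with $b:=3+\sqrt{2\log(2NT)}$. Over $N$ queries, this changes the law of the transcript by at most $1/T$ in total variation.

Let $p:=\min\{1,2\kappa b\}\ge\kappa^2$. If $p<1$, then $\kappa\le1/6$. The densities of $\mathcal N(\kappa x,1-\kappa^2)$, for $|x|\le b$, all dominate the minimum of the two extreme ones. That minimum has mass $2\Phi(-\kappa b/\sqrt{1-\kappa^2})\ge1-p$. In all cases we may therefore write
$$\mathcal N(\kappa x,1-\kappa^2)=(1-p)\nu+pK_x,\qquad|x|\le b,$$
for probability measures $\nu$ and $K_x$, with $\nu$ independent of $x$.

With probability $1-p$, the slow agent answers from $\nu$ without interacting. With probability $p$, it plays one real block and answers from $K_x$, where $x$ is the clipped $\zeta$.

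**Covering the horizon.** The slow agent repeats independent runs of $N$ queries, and has period $\tau$. The expected real cumulative gap of one run is at most
$$p\kappa^{-2}(CR\log T+2)\le Cb\kappa^{-1}R\log T.$$
The number of blocks in a run is binomial, with mean $Np\ge T/(3w)\ge8$. By Chebyshev's inequality, it is at least $T/(6w)$ with probability at least $1/2$.

Given the real clock, the number of runs needed to cover $N_T$ interactions is thus a stopping time of mean at most $2(1+6\varepsilon N_T/T)$. Its overall mean is at most $14$. Wald's identity and Proposition 4.1 conclude the proof. ∎

### F.2 Proof of Theorem 3.5

In Steps 1–3 and the estimates preceding them, constants $c,C$ may depend on $b$. Divide the $N$ interactions into blocks of length $\lceil1/\varepsilon\rceil$, the last possibly shorter.

**Estimates on one block.** Write $\mathsf h^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most either Kullback–Leibler divergence. From $p\le2q+2(\sqrt p-\sqrt q)^2$, we get
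$$E_PF\le2E_QF+2M\,\mathsf h^2(P,Q)\qquad\text{whenever }0\le F\le M.\tag{9}$$
Use the notation of (3) on one block, for two drifts in the convex hull of the class. Then $D\le2b^2$. Applying (9) to $D$ shows that $E_sD\le CE_{s'}D$ for all $s,s'\in[-3,3]$. It follows from (3) that
$$E_0\Big[\Big(\frac{dP_1}{dP_0}\Big)^{\pm3}\Big]\le1+CE_0D,\qquad E_0\Big[\Big(\frac{dP_1}{dP_0}\Big)^{1/2}\Big]\le1-cE_0D.\tag{10}$$

**The periodic agent.** Integrating out its seed and clock, represent the given agent $\mathsf A$ by kernels from histories to actions. These kernels do not depend on $\theta$. The new agent maintains a virtual history of $\mathsf A$, which ends at the real state at the start of each block. In block $k$ it proceeds as follows.

1. It weights each $\theta'$ in proportion to the square root of the likelihood of the real transitions so far. Let $g$ be the weighted mean of the drifts.
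2. Let $P_g^{\mathsf A}$ be the law of the next block when $\mathsf A$ continues the virtual history under drift $g$. Let $\pi(i,x)$ be the conditional law of $a_i$ given $X_i=x$ under $P_g^{\mathsf A}$. The agent plays $\pi$ throughout the real block, using its seed.
3. It extends the virtual history by a draw from $P_g^{\mathsf A}$, conditioned to end at the new real state.

The weights form a tempered posterior, as in [17]; for online estimation within decision making, see [18]. The feedback $\pi$ is the Markov projection of [16]. By induction on $i$, each pair $(X_i,a_i)$, and the terminal state, has the same law under $P_g^\pi$ as under $P_g^{\mathsf A}$.

Fix the true $\theta$. Let $e_k:=E_\theta^\pi D$, where $D$ compares $g$ with $\bar\mu_\theta$ on block $k$. This quantity is determined at the start of the block, and $E_g^{\mathsf A}D=E_g^\pi D\le Ce_k$. Put $\mathcal E:=\sum_ke_k$.

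**Step 1: estimation error.** Let $Z_k$ be the average over $\theta'$ of the square root of the likelihood ratio of $\theta'$ to $\theta$ on the first $k$ real blocks. Then $Z_0=1$ and $Z_k\ge1/|\Theta|$. By (10) and convexity of the squared norm, the conditional mean of $Z_k/Z_{k-1}$ is at most $1-ce_k$. Hence $\mathbb E_\theta e^{c\mathcal E}\le|\Theta|$. With $y:=c^{-1}\log(|\Theta|T)$, this gives
$$\mathbb E_\theta\mathcal E\le C\log|\Theta|,\qquad\mathbb P_\theta(\mathcal E>y)\le1/T.\tag{11}$$

**Step 2: virtual loss.** Given the past, the $k$-th virtual block has law $V=\varphi P_g^{\mathsf A}$. Here $\varphi$ is the conditional expectation of $dP_\theta^\pi/dP_g^\pi$ given the terminal state, under $P_g^\pi$. Let $\Gamma_k:=dV/dP_\theta^{\mathsf A}$, evaluated on that block. By Hölder's inequality, Jensen's inequality and (10),
$$E_V\Gamma_k=E_g^{\mathsf A}\Big[\varphi^2\frac{dP_g^{\mathsf A}}{dP_\theta^{\mathsf A}}\Big]\le\big(E_g^\pi\varphi^3\big)^{2/3}\Big(E_g^{\mathsf A}\Big[\Big(\frac{dP_\theta^{\mathsf A}}{dP_g^{\mathsf A}}\Big)^{-3}\Big]\Big)^{1/3}\le e^{Ce_k}.$$
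Thus $\Gamma:=\prod_k\Gamma_k$ satisfies $\mathbb E_\theta[\Gamma e^{-C\mathcal E}]\le1$.

Under the probability measure $\Gamma^{-1}\mathbb P_\theta$, each virtual block has conditional law $P_\theta^{\mathsf A}$. The virtual trajectory therefore has the law of $\mathsf A$ in the true system. Let $\tilde G$ be its loss, and let $\delta$ be the right-hand side of (2). By (11) and Cauchy–Schwarz,
$$\mathbb P_\theta(\tilde G>R)\le\frac1T+\Big(\mathbb E_\theta\big[\Gamma^{-1}\mathbf 1_{\{\tilde G>R\}}\big]\,\mathbb E_\theta\big[\Gamma\mathbf 1_{\{\mathcal E\le y\}}\big]\Big)^{1/2}\le\frac1T+\sqrt{\delta e^{Cy}}.$$
This is at most $2/T$ when $C_b$ is large enough. Since $\tilde G\le bT$, we get $\mathbb E_\theta\tilde G\le R+2b$.

**Step 3: real loss.** The loss $F$ of a block is at most $2b$, and is a sum of functions of the pairs $(X_i,a_i)$. By data processing,
$$\mathsf h^2(V,P_g^{\mathsf A})\le\mathsf h^2(P_\theta^\pi,P_g^\pi)\le e_k/2.$$
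Two applications of (9) give
$$E_\theta^\pi F\le2E_g^\pi F+Ce_k=2E_g^{\mathsf A}F+Ce_k\le4E_VF+Ce_k.$$
Summing over blocks and using (11), we obtain $\mathbb E_\theta G_N\le4R+8b+C\log|\Theta|$, which is the claimed bound.

**Step 4: a small exponent is insufficient.** Constants are again universal. Fix a small $\eta>0$ and let $H$ be large. Take the subclass of Theorem 3.1 with
$$T=S=H^2,\qquad\lambda=\eta H,\qquad\varepsilon=\varepsilon_0=\eta^2.$$
With the gaps as losses, it satisfies the hypotheses for $b=4$, and $\log(|\Theta|T)\le CH$.

An unrestricted agent has $G_N\le R:=C\eta H^{3/2}$, except with probability $e^{-\eta H}\le(|\Theta|T)^{-\eta/C}$. By (8), every agent of period $1$ has $\max_\theta\mathbb E_\theta G_N\ge cH^{3/2}$. For $\eta$ small enough and then $H$ large enough, this exceeds $4R+C_b\log(2|\Theta|)$. ∎
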